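\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
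\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Partial Moment Quadrangles and Equivalence with Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines which generalized regressions are equivalent to quantile regression. Malandii and Uryasev showed that biased mean regression is one of them. We treat all finite, convex, law-invariant deviations. The answer depends on one number, the \emph{order} of the deviation: the least number of thresholds needed to represent it through partial moments.

We prove two results for problems with positive optimal value. (i) Regression over every convex class reduces to a composite quantile regression with at most $k$ levels if and only if the order is at most $k$. (ii) In linear regression with $d$ regressors, the number of levels needed in the worst case is exactly the smaller of $d$ and the order. In particular, with no model for the noise, least squares slopes are the slopes of a composite quantile regression with $d$ levels, and $d-1$ levels need not suffice.

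The deviations of order one are those generated by a convex function of $\E[Z_+]$ and $\E[Z_-]$. Biased mean regression is the only regression with a biased mean statistic that is equivalent to quantile regression. We also sharpen the known inclusion between their solution sets to an identity.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Let $Y$ be a response, $\bX=(X_1,\dots,X_d)^\top$ a vector of regressors, and $Z_f=Y-f(\bX)$ the residual of a function $f$ from a class $\cC$. \citet{MU} introduced \emph{biased mean regression} (BMR), which minimizes the superexpectation (SE) error
\[
\cE_x(Z_f)=\max\{\E[(Z_f)_-]-x_+,\ \E[(Z_f)_+]-x_-\},\qquad x\in\R .
\]
Their Theorem 4.1 states that the solutions of BMR are solutions of quantile regression (QR) \citep{KB} at a suitable level. Their Theorem 4.3 states that, in a linear model with independent noise, the ordinary least squares (OLS) solution solves BMR with $x=0$, and hence solves a QR. The question studied here is:
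\begin{center}
\emph{Which regressions reduce to quantile regression, and how many quantile levels do they need?}
\end{center}
If one level suffices, a new error is a rule for choosing the level and produces no fit that QR could not produce. If $k$ levels suffice, the same holds for composite QR, which fits common slopes at $k$ levels \citep{ZY}.

\paragraph{Equivalences in the Risk Quadrangle.}
The Risk Quadrangle (RQ) of \citet{RU13} attaches a deviation, a regret, a risk and a statistic to an error; see \citet{GMRU} for a recent account. The following results are closest to ours.
\begin{enumerate}
\item Minimizing an error amounts to minimizing its deviation and then fixing the intercept by the statistic \citep{RUZ}. The slopes therefore depend only on the deviation.
\item Equivalence with QR, or with conditional value-at-risk (CVaR) minimization, is known for the expectile quadrangle \citep{MKU} and the biased mean quadrangle \citep{MU}. Support vector regression is linked to two symmetric quantile levels \citep[Examples 4 and 5]{GMRU}.
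\item A law-invariant convex deviation is a supremum of penalized mixtures of CVaR deviations \citep{Kusuoka,Dana}. By duality, its minimizers over a convex set minimize one such mixture, which may involve a continuum of levels.
\end{enumerate}
To our knowledge, no characterization of the quadrangles that need only one level, or only $k$ levels, has been given.

\paragraph{Contributions.}
Write $\m(Z)=(\E[Z_+],\E[Z_-])$. The \emph{order} $\kappa(\cD)$ of a deviation $\cD$ is the least $k$ for which
\begin{equation}\label{rep}
\cD(Z)=\inf_{C_1,\dots,C_k\in\R}\Phi\bigl(\m(Z-C_1),\dots,\m(Z-C_k)\bigr)\qquad\text{for all }Z
\end{equation}
holds with some function $\Phi$. The SE deviation has order one.
\begin{enumerate}
\item \emph{Classification.} Regression with $\cD$ reduces to composite QR with at most $k$ levels if and only if $\kappa(\cD)\le k$ (Theorem~\ref{main}). The theorem of Malandii and Uryasev is one instance of sufficiency for $k=1$. Corollary~\ref{qr} extends it to every deviation for which it can hold.
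\item \emph{Exact number of levels.} With $d$ regressors, the worst case needs exactly $\min\{d,\kappa(\cD)\}$ levels (Theorem~\ref{main}). For OLS this number is $d$, and neither a linear model nor independent noise is assumed (Corollary~\ref{ols}).
\item \emph{Uniqueness and exact equivalence of BMR.} The biased mean statistic and equivalence with QR together determine BMR (Corollary~\ref{unique}). Theorem~\ref{exact} identifies the admissible levels and gives the reverse inclusion.
\end{enumerate}
The main step is Theorem~\ref{repth}, which derives the global formula \eqref{rep} from a local condition on subgradients. As in \citet{MU}, the levels may depend on the regression problem.

\paragraph{Outline.}
Section~\ref{sec:back} collects the background. Section~\ref{sec:pm} proves the representation theorem. Section~\ref{sec:reg} applies it to regression. Section~\ref{sec:cases} works out three exact examples, and Section~\ref{sec:concl} concludes.

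\section{Mathematical Background}\label{sec:back}
This section fixes the notation and records the standard facts used in the proofs.

\subsection{Deviations, Errors, and Mixed Quantiles}
The probability space is atomless, so it carries every distribution, including empirical ones. Fix $p\in[1,\infty)$, with conjugate exponent $p'$. Let $q_Z$ be the left-continuous quantile function of $Z$, and let $\VaR_\alpha(Z)=[q_Z(\alpha),q_Z(\alpha+)]$ for $\alpha\in(0,1)$. The letter $U$ denotes a uniform random variable on $(0,1)$.

\begin{Def}[Deviation and error]
A \emph{deviation} is a continuous, convex, law-invariant functional $\cD:\cL^p\to[0,\infty)$, not identically zero, with $\cD(0)=0$ and $\cD(Z+C)=\cD(Z)$ for all $C\in\R$. An \emph{error} is a closed convex functional $\cE:\cL^p\to[0,\infty]$ with $\cE(0)=0$. It \emph{projects onto} $\cD$ if $\cD(Z)=\min_C\cE(Z-C)$ for all $Z$. The minimizing constants form the \emph{statistic} $\cS(Z)$.
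\end{Def}
This covers all finite law-invariant deviations that are regular or subregular in the sense of \citet{GMRU}. For $\m=(P,N)\in\R_+^2$, $M\ge0$ and $\alpha\in[0,1]$, put
\[
\ell_{\m}(\alpha)=\alpha P+(1-\alpha)N,\qquad
L_Z(\alpha)=\int_\alpha^1\bigl(q_Z(u)-\E[Z]\bigr)du,\qquad
\Lambda_M(\alpha)=M\min\{\alpha,1-\alpha\},
\]
and abbreviate $\ell_{Z,C}=\ell_{\m(Z-C)}$. The Koenker--Bassett error $\cE_\alpha(Z)=\ell_{Z,0}(\alpha)/(1-\alpha)$ projects onto
\[
\cD_\alpha(Z)=\CVaR_\alpha(Z)-\E[Z]=L_Z(\alpha)/(1-\alpha),\qquad\alpha\in(0,1).
\]
The SE error $\cE_x$ projects onto $\cD_x(Z)=\E[(Z-\E[Z]-x)_+]-x_-$, and $\E[Z]+x$ is a minimizing constant \citep{MU}. The subscript $0$ on $\cE$ or $\cD$ always means $x=0$.

We use two facts about $L_Z$. The first follows from its definition. The second restates the CVaR optimization formula and its dual \citep{RU02,OR,RR}.
\begin{itemize}
\item[(L1)] $L_Z$ is continuous and concave, vanishes at $0$ and $1$, and is positive on $(0,1)$ unless $Z$ is constant. If $|Z-\E[Z]|\le M$, then $L_Z\le\Lambda_M$. Conversely, a concave $L$ with $0\le L\le\Lambda_M$ equals $L_W$ for $W=-L'(U)$, which is centered and bounded by $M$.
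\item[(L2)] $\ell_{Z,C}$ is the smallest affine majorant of $L_Z$ with slope $\E[Z]-C$. The two agree at $\alpha\in(0,1)$ if and only if $C\in\VaR_\alpha(Z)$.
\end{itemize}

\begin{Def}[Mixed quantile deviation]
A \emph{mixed quantile deviation with at most $k$ levels} is
\[
\cM(Z)=\sum_{j=1}^k w_jL_Z(\alpha_j)=\min_{C_1,\dots,C_k}\sum_{j=1}^k w_j(1-\alpha_j)\,\cE_{\alpha_j}(Z-C_j),
\]
where $\alpha_j\in(0,1)$ and the weights $w_j\ge0$ are not all zero.
\end{Def}
Up to scaling, this is the deviation of the mixed quantile quadrangle \citep{RU13}. Minimizing $\cM(Z_f)$ is weighted composite QR, with a separate intercept for each level.

\subsection{Subgradients and Convex Hulls}
A continuous convex functional on $\cL^p$ has a subgradient in $\cL^{p'}$ at every point. A point $Z$ minimizes it over a convex set if and only if some subgradient $Q$ at $Z$ satisfies $\E[Q(W-Z)]\ge0$ for all $W$ in the set. We call this the \emph{optimality condition}.

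\begin{Th}[Hardy--Littlewood; see \citealp{FS,Ru}]\label{HL}
Every random variable $Q$ equals $q_Q(U)$ a.s.\ for some $U$. If $Q\in\cL^{p'}$ and $W\in\cL^p$, then $\E[QW]\le\int_0^1q_Qq_W\,du$, with equality if and only if $Q=q_Q(U)$ and $W=q_W(U)$ a.s.\ for a common $U$.
\end{Th}

\begin{Th}[Fenchel--Bunt; see \citealp{HUL}]\label{FB}
If $\Gamma\subseteq\R^d$ is connected, then every point of its convex hull is a convex combination of at most $d$ points of $\Gamma$.
\end{Th}

For a subgradient $Q$, let $\mu_Q$ be the Lebesgue--Stieltjes measure of $q_Q$ on $(0,1)$, and let $T_Q\subseteq(0,1)$ be its support. The next statement is the subgradient form of the Kusuoka representation. We include a proof for completeness.

\begin{Prop}[Mixing Measure of a Subgradient]\label{sub}
Let $\cD$ be a deviation and $Q\in\partial\cD(Z)$. Then $\E[Q]=0$, $\int\alpha(1-\alpha)\,d\mu_Q<\infty$, and $Z=q_Z(U)$, $Q=q_Q(U)$ for a common $U$. For every $W\in\cL^p$,
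\begin{align}
\E[QW]&=\int\Cov(\one_{\{U>\alpha\}},W)\,\mu_Q(d\alpha)\le\int L_W\,d\mu_Q<\infty,\quad\text{with equality for }W=Z,\label{s1}\\
\cD(W)&\ge\cD(Z)+\int(L_W-L_Z)\,d\mu_Q.\label{s2}
\end{align}
In particular, $\E[QZ]\ge\cD(Z)$, and $L_W\ge L_Z$ implies $\cD(W)\ge\cD(Z)$.
\end{Prop}
\begin{proof}
Invariance under constants gives $\E[Q]=0$. Write $Q=q_Q(U')$. The subgradient inequality, applied to $q_Z(U')$, gives $\int_0^1q_Qq_Z\,du\le\E[QZ]$. Theorem~\ref{HL} then provides $U$.

With $F_Q$ the distribution function of $Q$, we have $s:=\int\alpha(1-\alpha)\,d\mu_Q=\int_\R F_Q(1-F_Q)\,dt\le\E|Q|$. Put
\[
Q_\alpha=\one_{\{U>\alpha\}}-(1-\alpha),\qquad R_1=\int_{(0,U)}\alpha\,d\mu_Q,\qquad R_2=\int_{[U,1)}(1-\alpha)\,d\mu_Q .
\]
As functions of $U$, the variables $Q$ and $R_1-R_2$ have the same increments, and $\E[R_1]=\E[R_2]=s$. Hence $Q=R_1-R_2=\int Q_\alpha\,d\mu_Q$. Since $\min\{R_1,R_2\}\le2s$, we also have $\int|Q_\alpha|\,d\mu_Q\le|Q|+4s$. Fubini's theorem gives the identity in \eqref{s1}.

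By Theorem~\ref{HL}, $\E[Q_\alpha W]\le L_W(\alpha)=\E[Q_\alpha q_W(U)]$. Thus $\E[QW]\le\int L_W\,d\mu_Q=\E[Qq_W(U)]$, which completes \eqref{s1}. The subgradient inequality applied to $q_W(U)$ is \eqref{s2}, and $W=0$ gives $\E[QZ]\ge\cD(Z)$.
\end{proof}

\section{Partial Moment Quadrangles}\label{sec:pm}
This section computes the order of a deviation from its subgradients. It then shows that the deviations of order one are those of Diagram~1.
\[
\begin{array}{l}
\cS(Z)=\operatorname*{argmin}_C\Phi\bigl(\m(Z-C)\bigr)\\[2pt]
\mathcal R(Z)=\min_C\Phi\bigl(\m(Z-C)\bigr)+\E[Z]\\[2pt]
\cD(Z)=\min_C\Phi\bigl(\m(Z-C)\bigr)\\[2pt]
\mathcal V(Z)=\Phi(\E[Z_+],\E[Z_-])+\E[Z]\\[2pt]
\cE(Z)=\Phi(\E[Z_+],\E[Z_-])
\end{array}
\]
\begin{center}
\textbf{Diagram 1: Partial Moment Quadrangle}\\
($\Phi:\R_+^2\to[0,\infty]$ closed, convex and nondecreasing, $\Phi(0,0)=0$)
\end{center}

\begin{Def}[Order]
The \emph{order} $\kappa(\cD)$ is the least $k\ge1$ such that \eqref{rep} holds for some $\Phi:\R_+^{2k}\to[0,\infty]$. If there is no such $k$, then $\kappa(\cD)=\infty$. No regularity of $\Phi$ is required.
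\end{Def}

\begin{Def}[Chain]
A random variable $Z$ \emph{separates} the levels $\alpha<\beta$ if $q_Z$ is not constant on $(\alpha,\beta)$, or equivalently if $\VaR_\alpha(Z)\cap\VaR_\beta(Z)=\emptyset$. A \emph{chain of length $n$} for $\cD$ consists of $Z$ with $\cD(Z)>0$, a subgradient $Q\in\partial\cD(Z)$, and levels $\alpha_1<\dots<\alpha_n$ in $T_Q$ such that $Z$ separates each consecutive pair.
\end{Def}

Each level of a chain gives a perturbation that increases $\cD$ but changes the partial moments only at nearby thresholds.

\begin{Prop}[Local Perturbation]\label{pert}
Let $\cD(Z)>0$, $Q\in\partial\cD(Z)$ and $\alpha\in T_Q$. Let $J$ be an open interval containing $\VaR_\alpha(Z)$. There are $H,X\in\cL^p$ and $\theta\in(0,1)$ such that, for all $C\notin J$,
\begin{align}
\E[QH]>0,&\qquad \m(Z+H-C)=\m(Z-C),\label{H}\\
\E[QX]=0,&\qquad \m(Z-X-\theta C)=\theta\,\m(Z-C).\label{X}
\end{align}
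\end{Prop}
\begin{proof}
Take $U$ from Proposition~\ref{sub}. Choose $0<\eta<\min\{\alpha,1-\alpha\}$ with $[q_Z(\alpha-\eta)-\eta,\ q_Z(\alpha+\eta)+\eta]\subset J$, and set
\[
H=\eta\bigl(\one_{\{\alpha<U<\alpha+\eta\}}-\one_{\{\alpha-\eta<U<\alpha\}}\bigr).
\]
Since $\alpha\in T_Q$, we have $\E[QH]=\eta\int_0^\eta\bigl(q_Q(\alpha+t)-q_Q(\alpha-t)\bigr)dt>0$. On $\{H\ne0\}$, both $Z$ and $Z+H$ lie in $J$, and $J$ lies on one side of $C$. Together with $\E[H]=0$, this proves \eqref{H}. As $\E[QZ]>0$, the choice $\theta=\E[QZ]/\E[Q(Z+H)]$ and $X=Z-\theta(Z+H)$ gives \eqref{X}.
\end{proof}

In the other direction, when chains are short, a greedy argument covers $T_Q$ by few intervals.

\begin{Prop}[Covering]\label{cover}
Let $T\subseteq(0,1)$, $\emptyset\ne\cZ\subseteq\cL^p$ and $k\ge0$. Suppose there are no $\alpha_0<\dots<\alpha_k$ in $T$ such that each consecutive pair is separated by some member of $\cZ$. Then $T$ is covered by at most $k$ closed subintervals of $[0,1]$, possibly single points, on each of which $L_Z$ is affine for all $Z\in\cZ$.
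\end{Prop}
\begin{proof}
We use induction on $k$. For $k=0$ the set $T$ is empty. Let $k\ge1$ and $T\ne\emptyset$. Put $a=\inf T$, and let $b\in[a,1]$ be the largest number such that every $q_Z$, $Z\in\cZ$, is constant on $(a,b)$. Every $L_Z$ is affine on $[a,b]$.

Suppose $T\cap(b,1)$ contains $\alpha_1<\dots<\alpha_k$ with each consecutive pair separated. Since $\alpha_1>b$, there are $Z\in\cZ$ and $a<u<u'<\alpha_1$ with $q_Z(u)<q_Z(u')$. Then $Z$ separates $\alpha_1$ from any $\alpha_0$ in the nonempty set $T\cap[a,u)$, contrary to the hypothesis. So the induction hypothesis covers $T\cap(b,1)$ by at most $k-1$ intervals.
\end{proof}

\begin{Th}[Partial Moment Representation]\label{repth}
Let $\cD$ be a deviation and $k\ge1$. Then $\kappa(\cD)\le k$ if and only if $\cD$ has no chain of length $k+1$. In that case \eqref{rep} holds, with the infimum attained, for the nondecreasing function
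\[
\Phi_{\cD}(\m_1,\dots,\m_k)=\sup\bigl\{\cD(W):\ L_W\le\min\nolimits_j\ell_{\m_j}\bigr\},
\]
and $\mu_Q$ is a finite measure for every subgradient $Q$ of $\cD$.
\end{Th}
\begin{proof}
\underline{\emph{Necessity.}} Suppose that \eqref{rep} holds and that $Z,Q,\alpha_0,\dots,\alpha_k$ form a chain. Choose pairwise disjoint open intervals $J_i\supset\VaR_{\alpha_i}(Z)$, and take $H_i$ from \eqref{H}. For any $C_1,\dots,C_k$, some $J_i$ contains none of them. For this $i$,
\[
\Phi\bigl((\m(Z-C_j))_j\bigr)=\Phi\bigl((\m(Z+H_i-C_j))_j\bigr)\ge\cD(Z+H_i)\ge\cD(Z)+\min_{0\le r\le k}\E[QH_r].
\]
The last minimum is positive and does not depend on the $C_j$. This contradicts \eqref{rep}.

\medskip
\underline{\emph{Sufficiency.}} Assume there is no chain of length $k+1$. The idea is to raise $L_Z$ as far as possible while barely increasing $\cD$. The absence of chains forces the raised curve to be piecewise linear.

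\emph{Step 1: bounded variables.} Let $\E[Z]=0$, $|Z|\le M$ and $\eta>0$. We claim that there are $C_1,\dots,C_k$ such that
\begin{equation}\label{step1}
L_W\le\min\{\Lambda_M,\ell_{Z,C_1},\dots,\ell_{Z,C_k}\}\quad\Longrightarrow\quad\cD(W)^2\le\cD(Z)^2+\eta M .
\end{equation}
Fix $U$. Let $\cW$ be the set of centered variables $W=w(U)$ with $w$ nondecreasing, $|w|\le M$ and $L_W\ge L_Z$. For these variables, $L_W(\alpha)=\int_\alpha^1w\,du$ and $\E[UW]=\int_0^1L_W\,d\alpha\in[0,M]$. The set $\cW$ is convex, contains $q_Z(U)$, and is compact in $\cL^p$ by Helly's selection theorem.

Let $W^*$ minimize $\cD(W)^2-\eta\E[UW]$ over $\cW$. Comparison with $q_Z(U)$ gives $\cD(W^*)^2\le\cD(Z)^2+\eta M$. By the optimality condition, the chain rule and \eqref{s1}, there is $Q\in\partial\cD(W^*)$ such that, for all $W\in\cW$,
\begin{equation}\label{foc}
\eta\int_0^1(L_W-L_{W^*})\,d\alpha\le2\cD(W^*)\,\E[Q(W-W^*)]\le2\cD(W^*)\int(L_W-L_{W^*})\,d\mu_Q .
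\end{equation}
If $\cD(W^*)=0$, choose the $C_j$ arbitrarily. Otherwise choose them so that
\begin{equation}\label{touch}
\min\nolimits_j\ell_{W^*,C_j}=L_{W^*}\quad\text{on }T_Q .
\end{equation}
This is possible by Proposition~\ref{cover}, with $T=T_Q$ and $\cZ=\{W^*\}$, and by (L2). Indeed, for each covering interval that meets $T_Q$, take the value of $q_{W^*}$ on its interior, or any point of $\VaR_\alpha(W^*)$ if the interval is $\{\alpha\}$.

The function $L=\min\{\Lambda_M,\ell_{W^*,C_1},\dots,\ell_{W^*,C_k}\}$ is concave and lies between $L_{W^*}$ and $\Lambda_M$. By (L1), $L=L_W$ for some $W\in\cW$. For this $W$ the right side of \eqref{foc} is zero. Hence $L=L_{W^*}$.

Each $\ell_{W^*,C_j}$ is an affine majorant of $L_Z$ with slope $-C_j$, so $\ell_{W^*,C_j}\ge\ell_{Z,C_j}$ by (L2). Any $W$ satisfying the premise of \eqref{step1} therefore has $L_W\le L_{W^*}$, and so $\cD(W)\le\cD(W^*)$. This proves the claim.

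\emph{Step 2: removing the bound.} Let $Z\in\cL^p$; we may assume $\E[Z]=0$. Take bounded centered $Z_n\to Z$ in $\cL^p$. Apply Step 1 to $Z_n$ with $M_n=\max\{n,\|Z_n\|_\infty\}$ and $\eta_n=1/(nM_n)$, obtaining thresholds $C_j^n$. Along a subsequence, each $C_j^n$ converges in $[-\infty,\infty]$. Let $C_j$ be the limit if it is finite, and $C_j=0$ otherwise.

Let $W$ be bounded with $L_W\le\min_j\ell_{Z,C_j}$, and let $\theta\in(0,1)$. Then $L_{\theta W}=\theta L_W\le\Lambda_R$ for some $R$. For all large $n$:
\begin{itemize}
\item $\Lambda_R\le\Lambda_{M_n}$.
\item If $C_j^n\to C_j$, then $\theta\,\m(Z-C_j)\le\m(Z_n-C_j^n)$ coordinatewise. This is trivial for a zero coordinate and follows from convergence for a positive one. Hence $L_{\theta W}\le\ell_{Z_n,C_j^n}$.
\item If $|C_j^n|\to\infty$, Jensen's inequality gives $\ell_{Z_n,C_j^n}(\alpha)\ge\alpha(C_j^n)_-+(1-\alpha)(C_j^n)_+\ge\Lambda_R(\alpha)$ for all $\alpha$.
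\end{itemize}
So \eqref{step1} gives $\cD(\theta W)^2\le\cD(Z_n)^2+1/n$. Letting $n\to\infty$ and then $\theta\to1$ yields $\cD(W)\le\cD(Z)$.

If $W$ is unbounded, apply this to $W_r=\max\{-r,\min\{W,r\}\}$ and let $r\to\infty$. Here $L_{W_r}\le L_W$ because $q_W-q_{W_r}$ is nondecreasing. Thus $\Phi_\cD\bigl((\m(Z-C_j))_j\bigr)\le\cD(Z)$. The reverse inequality holds for all thresholds, since $W=Z$ is feasible in the definition of $\Phi_\cD$. This proves \eqref{rep} with attainment.

\emph{Step 3: finiteness of $\mu_Q$.} Apply Step 2 to a standard normal variable $Z_0$. All its partial moments are positive, so $\min_j\ell_{Z_0,C_j}\ge\delta$ for some $\delta>0$. By (L1) there is $W$ with $L_W=\min\{\delta,\Lambda_M\}$, and Step 2 gives $\cD(W)\le\cD(Z_0)$. For any $Z$ and $Q\in\partial\cD(Z)$, inequality \eqref{s2} gives
\[
\int\min\{\delta,\Lambda_M\}\,d\mu_Q\le\cD(Z_0)+\int L_Z\,d\mu_Q<\infty .
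\]
Letting $M\to\infty$ shows that $\mu_Q$ is finite.
\end{proof}

\begin{Cor}[Order One]\label{one}
A deviation has order one if and only if it is the deviation of a quadrangle in Diagram~1.
\end{Cor}
\begin{proof}
It remains to show that, for $k=1$, the function $\Phi_\cD$ is closed, convex and zero at the origin. For $\m=(P,N)$ and $\eta\in(0,1/2)$, let $V_\eta=(P\one_{\{U>1-\eta\}}-N\one_{\{U<\eta\}})/\eta$. Applying (L2) at the values of $V_\eta$ gives
\[
L_{V_\eta}(\alpha)=\min\bigl\{\ell_\m(\alpha),\ \alpha(P-N+N/\eta),\ (1-\alpha)(N-P+P/\eta)\bigr\}.
\]
The second entry equals $\ell_\m$ if $N=0$. If $N>0$, it dominates any given $\Lambda_R$ for small $\eta$. The same holds for the third entry with $P$ in place of $N$. So every bounded $W$ with $L_W\le\ell_\m$ satisfies $L_W\le L_{V_\eta}\le\ell_\m$ for small $\eta$. Truncation as in Step 2 now gives $\Phi_\cD(\m)=\sup_\eta\cD(V_\eta)$. Since $V_\eta$ is linear in $\m$, this is a supremum of continuous convex functions vanishing at the origin.
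\end{proof}

\begin{Ex}[Orders of standard deviations in the RQ]\label{orders}
A formula \eqref{rep} bounds the order from above, and a chain bounds it from below.
\begin{enumerate}
\item The CVaR, SE and expectile deviations have order one. For the last two, take $\Phi=\max\{N-x_+,P-x_-\}$ and $\Phi=\max\{N-P,P/K\}$, $K>0$ \citep[Example 7]{GMRU}.
\item The projection of the Vapnik error $\E[(|Z|-\gamma)_+]$, $\gamma>0$, has order two. Take $\Phi=N_1+P_2$ if $(P_1-N_1)-(P_2-N_2)=2\gamma$, and $\Phi=\infty$ otherwise. A standard normal $Z$ with $Q=\one_{\{Z>\gamma\}}-\one_{\{Z<-\gamma\}}$ gives a chain of length two.
\item A mixed quantile deviation with $k$ distinct levels and positive weights has order $k$. A chain is given by $Z=U$ and $Q=\sum_jw_j(\one_{\{U>\alpha_j\}}-1+\alpha_j)$.
\item The variance on $\cL^2$ and the Gini deviation $\int_0^1L_Z\,d\alpha$, which defines Wilcoxon rank regression, have infinite order. At $Z=U$ each has a subgradient proportional to $U-1/2$, so $T_Q=(0,1)$.
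\end{enumerate}
\end{Ex}

\section{Generalized Regression within Partial Moment Quadrangles}\label{sec:reg}
This section proves the main theorem and specializes it to BMR and OLS.

A \emph{regression problem} consists of $(Y,\bX)$ and a nonempty convex class $\cC$, closed under adding constants, with $Z_f\in\cL^p$ for all $f\in\cC$. It is \emph{linear} if $\cC$ is the class of all affine functions on $\R^d$. For a functional $\mathcal F$, let $\fS(\mathcal F)=\operatorname{argmin}_{f\in\cC}\mathcal F(Z_f)$. If $\cE$ projects onto $\cD$, then the two have the same optimal value and
\begin{equation}\label{shape}
\fS(\cE)=\{f\in\fS(\cD):\ 0\in\cS(Z_f)\}.
\end{equation}

The problem is \emph{nondegenerate} for $\cD$ if the minimum of $\cD(Z_f)$ is attained and positive. For a regular deviation, positivity excludes only a perfect fit. For a subregular one it cannot be omitted: with bounded data and large $x$, an open set of slopes has $\cD_x(Z_f)=0$.

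\begin{Th}[Equivalence with Composite Quantile Regression]\label{main}
Let $\cD$ be a deviation and $k\ge1$. The following are equivalent.
\begin{itemize}
\item[(a)] $\kappa(\cD)\le k$.
\item[(b)] In every nondegenerate problem, $\fS(\cD)\subseteq\fS(\cM)$ for some mixed quantile deviation $\cM$ with at most $k$ levels.
\item[(c)] In every nondegenerate linear problem with $k+1$ regressors, each $f\in\fS(\cD)$ belongs to $\fS(\cM)$ for some $\cM$ with at most $k$ levels, which may depend on $f$.
\end{itemize}
Moreover, in every nondegenerate linear problem with $d\ge1$ regressors, each $f\in\fS(\cD)$ belongs to $\fS(\cM)$ for some $\cM$ with at most
\[
\min\{d,\ \kappa(\cD)\}
\]
levels. This number cannot be lowered for any $\cD$ or any $d$.
\end{Th}
\begin{proof}
\underline{\emph{(a) implies (b).}} Let $\cZ=\{Z_f:f\in\fS(\cD)\}$, a convex set. Fix $Z_0\in\cZ$ and $Q\in\partial\cD(Z_0)$ with $\E[Q(Z_f-Z_0)]\ge0$ for all $f\in\cC$. For $Z\in\cZ$ we have $\cD(Z)=\cD(Z_0)$, which forces $\E[QZ]=\E[QZ_0]$. Hence $Q\in\partial\cD(Z)$ for every $Z\in\cZ$.

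We check the hypothesis of Proposition~\ref{cover} for $T_Q$ and $\cZ$. Let $\alpha<\beta$ lie in $T_Q$. Then $q_Q(u)<q_Q(u')$ whenever $u<\alpha<u'$ or $u<\beta<u'$. So for every $U$ with $Q=q_Q(U)$, the event $\{\alpha<U<\beta\}$ equals $\{Q\in q_Q((\alpha,\beta))\}$ almost surely. By Proposition~\ref{sub}, a variable $Z\in\cZ$ fails to separate $\alpha$ and $\beta$ exactly when it is a.s.\ constant on this fixed event. The latter condition defines a linear subspace of $\cL^p$.

Suppose each consecutive pair of some $\alpha_0<\dots<\alpha_k$ in $T_Q$ were separated by a member of $\cZ$. Then $\cZ$ would be contained in none of the $k$ corresponding subspaces. A generic convex combination of the $k$ witnesses would lie outside all of them and give a chain of length $k+1$. This contradicts Theorem~\ref{repth}.

Proposition~\ref{cover} therefore splits $T_Q$ into at most $k$ disjoint Borel sets $T_j$, each contained in an interval on which every $L_Z$, $Z\in\cZ$, is affine. The measure $\mu_Q$ is finite by Theorem~\ref{repth}, and it is nonzero because $\E[QZ_0]>0$. Discard the null sets $T_j$ and define $\cM$ by
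\[
w_j=\mu_Q(T_j),\qquad\alpha_j=\frac1{w_j}\int_{T_j}\alpha\,d\mu_Q\in(0,1).
\]
By concavity, $\cM(W)\ge\int L_W\,d\mu_Q$ for all $W$, with equality on $\cZ$. For $f\in\cC$ and $Z\in\cZ$, relation \eqref{s1} now gives
\[
\cM(Z_f)\ge\E[QZ_f]\ge\E[QZ]=\int L_Z\,d\mu_Q=\cM(Z).
\]
This proves (b). Clearly (b) implies (c).

\medskip
\underline{\emph{(c) implies (a).}} If $\kappa(\cD)>k$, Theorem~\ref{repth} gives a chain $Z,Q,\alpha_0,\dots,\alpha_k$. Choose pairwise disjoint open intervals $J_i\supset\VaR_{\alpha_i}(Z)$, and take $X_i,\theta_i$ from \eqref{X}. Regress $Y=Z$ on $X_0,\dots,X_k$. Since $\E[Q]=0$ and $\E[QX_i]=0$, the function $f=0$ belongs to $\fS(\cD)$. The optimal value is $\cD(Z)>0$.

Let $\cM$ have levels $\beta_1,\dots,\beta_k$ and weights $w_j$. Choose $C_j\in\VaR_{\beta_j}(Z)$ and an interval $J_i$ containing no $C_j$. By (L2) and \eqref{X},
\begin{equation}\label{beat}
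\cM(Y-X_i)\le\sum_jw_j\,\ell_{Z-X_i,\,\theta_iC_j}(\beta_j)=\theta_i\sum_jw_j\,\ell_{Z,C_j}(\beta_j)=\theta_i\,\cM(Y)<\cM(Y).
\end{equation}
The last inequality holds because $Y$ is not constant. Thus $0\notin\fS(\cM)$ for every such $\cM$, and (c) fails.

\medskip
\underline{\emph{The number of levels.}} We first show that $d$ levels suffice for every deviation. Let $Z$ be an optimal residual. The optimality condition gives $Q\in\partial\cD(Z)$ with $\E[Q\bX]=\mathbf 0$. Take $U$ from Proposition~\ref{sub} and define
\[
G(\alpha)=\frac{\Cov(\one_{\{U>\alpha\}},\bX)}{\alpha(1-\alpha)}\in\R^d,\qquad\alpha\in(0,1).
\]
By \eqref{s1}, $G$ has mean zero under the probability measure proportional to $\alpha(1-\alpha)\mu_Q(d\alpha)$. The mean of an integrable random vector in $\R^d$ lies in the convex hull of its range. Since $G$ is continuous, its range is connected. Theorem~\ref{FB} gives a convex combination $\sum_{j=1}^d\lambda_jG(\alpha_j)=\mathbf 0$. Define $\cM$ by these levels and $w_j=\lambda_j/(\alpha_j(1-\alpha_j))$. For all $\mathbf c\in\R^d$, Theorem~\ref{HL} gives
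\[
\cM(Z-\mathbf c^\top\bX)\ge\sum_jw_j\Cov(\one_{\{U>\alpha_j\}},Z-\mathbf c^\top\bX)=\sum_jw_jL_Z(\alpha_j)=\cM(Z).
\]
Together with (b), this shows that $n=\min\{d,\kappa(\cD)\}$ levels suffice. At least one level is always needed. If $n\ge2$, then (c) fails for $k=n-1$, so some problem with $n$ regressors needs $n$ levels. Appending $d-n$ zero regressors completes the proof.
\end{proof}

Theorem~\ref{main} concerns $f$ up to an additive constant. For one level the intercept can be matched as well, which is the form of \citet[Theorem 4.1]{MU}.

\begin{Cor}[Quadrangles Equivalent to QR]\label{qr}
Let $\cD$ be a deviation. Call an error $\cE$ projecting onto $\cD$ \emph{equivalent to QR} if, in every nondegenerate problem, $\fS(\cE)\subseteq\fS(\cE_\alpha)$ for some $\alpha\in(0,1)$. Such an error exists if and only if $\kappa(\cD)=1$. Every error of Diagram~1 that projects onto $\cD$ is equivalent to QR.
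\end{Cor}
\begin{proof}
If such an error exists, then $\fS(\cD)\subseteq\fS(\cD_\alpha)$ by \eqref{shape}, and Theorem~\ref{main} gives $\kappa(\cD)=1$. By Corollary~\ref{one}, it remains to prove the last assertion.

Let $t>0$ be the optimal value. The sets $K_1=\{\m:\Phi(\m)<t\}$ and $K_2=\{\m(Z_f):f\in\cC\}+\R_+^2$ are convex and disjoint. As $K_2$ is closed upward, separation gives $\alpha\in[0,1]$ with
\[
\sup_{\m\in K_1}\ell_\m(\alpha)\le\inf_{f\in\cC}\ell_{Z_f,0}(\alpha).
\]
Since $\cD$ is finite at a normal variable, $\Phi$ is finite at a point with positive coordinates. A small multiple of that point lies in $K_1$, so the supremum is positive. For $\alpha\in\{0,1\}$ the infimum is zero, as one sees by shifting $f$. Hence $\alpha\in(0,1)$. If $f\in\fS(\cE)$, then $\theta\,\m(Z_f)\in K_1$ for all $\theta\in(0,1)$. Letting $\theta\to1$ shows that $f$ attains the infimum.
\end{proof}

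\begin{rem}[Portfolio Optimization]
The proof that (a) implies (b) uses only convexity of the set of residuals. It therefore applies to any convex set of portfolio losses. When the expected loss is fixed, risk and deviation have the same minimizers. So if $\kappa(\cD)\le k$ and the minimal deviation is positive, all portfolios optimal for the risk $\cD+\E$ are optimal for one mixture of at most $k$ CVaRs.
\end{rem}

\subsection{Biased Mean Regression}
Within the family of Corollary~\ref{qr}, the statistic singles out BMR. One regressor is enough to see this.

\begin{Cor}[Uniqueness of BMR]\label{unique}
Let $\cD$ be a deviation and $x\in\R$. Suppose that, in every nondegenerate linear problem with one regressor, each $f\in\fS(\cD)$ with $\E[Z_f]+x=0$ belongs to $\fS(\cE_\alpha)$ for some $\alpha\in(0,1)$. Then $\cD=\psi\circ\cD_x$ for a convex nondecreasing $\psi$ with $\psi(0)=0$. Consequently $\fS(\cD)=\fS(\cD_x)$ in every problem that is nondegenerate for $\cD$.
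\end{Cor}
\begin{proof}
Let $\E[Z]=0$, $\cD(Z)>0$, $Q\in\partial\cD(Z)$ and $\alpha\in T_Q$. Suppose $x\notin\VaR_\alpha(Z)$. Apply Proposition~\ref{pert} with $x\notin J$, and regress $Y=Z$ on $X$. The constant function $f=x$ lies in $\fS(\cD)$ and has $\E[Z_f]+x=0$. By \eqref{X}, the function $X+\theta x$ has a strictly smaller Koenker--Bassett error at every level. This contradicts the hypothesis.

Hence $x\in\VaR_\alpha(Z)$ for all $\alpha\in T_Q$. There is thus no chain of length two, and \eqref{touch} always holds with $k=1$ and $C_1=x$. With this choice, Steps 1 and 2 of Theorem~\ref{repth} give, for every $Z$,
\[
\cD(Z)=\Phi_\cD\bigl(\m(Z-\E[Z]-x)\bigr)=\Phi_\cD\bigl(\cD_x(Z)+x_-,\ \cD_x(Z)+x_+\bigr).
\]
By the proof of Corollary~\ref{one}, $\psi(t)=\Phi_\cD(t+x_-,t+x_+)$ is convex and nondecreasing. Also $\psi(0)=\cD(0)=0$. Such a function is strictly increasing where it is positive, which gives the last claim.
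\end{proof}

For BMR itself, a standard minimax argument turns the inclusion into an identity. Put
\[
v(\alpha)=\inf_{f\in\cC}\ell_{Z_f,0}(\alpha),\qquad A(x)=\operatorname*{argmax}_{\alpha\in[0,1]}\{v(\alpha)+\alpha x\}.
\]
The function $v$ is concave and upper semicontinuous on $[0,1]$, and $v(0)=v(1)=0$. For linear regression on a sample, $\E[Y]-v'(\alpha)$ is the averaged regression quantile of \citet{BK}; see also \citet{JPS}.

\begin{Th}[Exact Equivalence of QR and BMR]\label{exact}
Consider a regression problem, and let $x\in\R$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] If $\alpha\in A(x)$, then $\fS(\cE_x)=\{f\in\fS(\cE_\alpha):\ \E[Z_f]=-x\}$.
\item[(ii)] Every $f\in\fS(\cE_\alpha)$ solves BMR with bias $-\E[Z_f]$. If $v$ is differentiable at $\alpha$, which holds for all but countably many levels, then $\fS(\cE_\alpha)=\fS(\cE_x)$ for $x=-v'(\alpha)$.
\item[(iii)] If the problem is nondegenerate for $\cD_x$, then $\emptyset\ne A(x)\subset(0,1)$, and $\fS(\cE_x)\cap\fS(\cE_\alpha)=\emptyset$ for $\alpha\notin A(x)$.
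\end{itemize}
\end{Th}
\begin{proof}
Let $F(f,\beta)=\ell_{Z_f,0}(\beta)+\beta x-x_+$. It is convex in $f$ and affine in $\beta\in[0,1]$ with slope $\E[Z_f]+x$. Moreover $\cE_x(Z_f)=\max_\beta F(f,\beta)$. Since $[0,1]$ is compact, the minimax theorem \citep{Fan} gives
\begin{equation}\label{mm}
\inf_{f\in\cC}\cE_x(Z_f)=\max_{\beta\in[0,1]}\{v(\beta)+\beta x\}-x_+ .
\end{equation}

\underline{\emph{Proof of (i).}} By \eqref{mm}, $f\in\fS(\cE_x)$ if and only if $(f,\alpha)$ is a saddle point of $F$. As $\alpha$ is interior, this means that $f\in\fS(\cE_\alpha)$ and the slope $\E[Z_f]+x$ is zero.

\underline{\emph{Proof of (ii).}} If $f\in\fS(\cE_\alpha)$, then $\ell_{Z_f,0}$ is an affine majorant of $v$ with slope $\E[Z_f]$ that touches $v$ at $\alpha$. Hence $\alpha\in A(-\E[Z_f])$, and (i) applies. If $v'(\alpha)$ exists, then $\alpha\in A(-v'(\alpha))$ and every such $f$ has $\E[Z_f]=v'(\alpha)$. Apply (i) again.

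\underline{\emph{Proof of (iii).}} The value in \eqref{mm} is positive, while $\beta=0$ and $\beta=1$ give $-x_+$ and $-x_-$. So $A(x)\subset(0,1)$, and (i) shows that $\E[Z_f]=-x$ on $\fS(\cE_x)$. If such an $f$ also lies in $\fS(\cE_\alpha)$, then $\alpha\in A(x)$ by the proof of (ii).
\end{proof}

\subsection{Least Squares}
The following result replaces the linear model with independent noise in \citet[Theorem 4.3]{MU} by exact statements for arbitrary data.

\begin{Cor}[OLS without a Noise Model]\label{ols}
Let $Y,X_1,\dots,X_d\in\cL^2$, and let $f^*$ be an OLS solution with residual $\varepsilon\ne0$.
\begin{itemize}
\item[(i)] The slopes of $f^*$ solve a composite QR with at most $d$ levels, and $d$ cannot be lowered in general. For $d=1$, the OLS slope is the slope of a QR line and of a BMR line.
\item[(ii)] $f^*\in\fS(\cE_0)$ if and only if some random variable $\xi$ with $\one_{\{\varepsilon>0\}}\le\xi\le\one_{\{\varepsilon\ge0\}}$ is uncorrelated with $\bX$.
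\end{itemize}
\end{Cor}
\begin{proof}
Part (i) follows from Theorem~\ref{main}, Example~\ref{orders} and Theorem~\ref{exact}(ii). For (ii), note that $\E[\varepsilon]=0$ and $\cE_0(\varepsilon)>0$. By Theorem~\ref{exact}, $f^*\in\fS(\cE_0)$ if and only if $f^*\in\fS(\cE_\alpha)$ for some $\alpha\in(0,1)$. The subgradients of $Z\mapsto\ell_{Z,0}(\alpha)=\E[Z_+]-(1-\alpha)\E[Z]$ at $\varepsilon$ are the variables $\xi-(1-\alpha)$, with $\xi$ between the two indicators. The optimality condition reads $\E[\xi]=1-\alpha$ and $\Cov(\xi,\bX)=\mathbf 0$. Since $\varepsilon$ takes both signs, $\E[\xi]\in(0,1)$, so the first equation only defines $\alpha$.
\end{proof}

The proof of (ii) applies in $\cL^1$ to any affine $f^*$ with a nonzero centered residual. Its condition holds, for example, under heteroskedastic noise $\varepsilon=\sigma(\bX)\zeta$ with $\sigma>0$ and $\zeta$ independent of $\bX$.

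\section{Case Studies}\label{sec:cases}
This section gives three examples computed exactly. The first illustrates the lower bound. The other two show that \citet[Theorem 4.1]{MU} must be read as asserting the existence of a level, and as assuming a convex class.

\subsection{Least Squares Needs $d$ Levels on $2d$ Observations}
Let $d\ge2$ and let $Y$ be uniform on $\{1,\dots,2d\}$. For $i=1,\dots,d$, put
\[
H_i=\tfrac14\bigl(\one_{\{Y=2i\}}-\one_{\{Y=2i-1\}}\bigr),\qquad
\theta_i=\frac{\Cov(Y,Y)}{\Cov(Y,Y+H_i)},\qquad X_i=Y-\theta_i(Y+H_i).
\]
Then $\Cov(Y,X_i)=0$, so the OLS slopes are zero. The partial moment identity in \eqref{X} holds with $Z=Y$ and $J_i=(2i-\frac32,2i+\frac12)$. By \eqref{beat}, zero slopes solve no composite QR with fewer than $d$ levels.

For $d=2$, after centering and rescaling the regressors, the four observations are
\[
Y=(1,2,3,4),\qquad X_1=(-7,11,-1,-3),\qquad X_2=(3,1,-11,7).
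\]
With $Y=q_Y(U)$, the vector $\Cov(\one_{\{U>\alpha\}},\bX)$ equals $(7,-3)/4$ at $\alpha=1/4$ and $(-7,3)/8$ at $\alpha=5/8$. So the OLS slopes minimize $L_{Z_f}(1/4)+2L_{Z_f}(5/8)$, although they are not the slopes of any QR.

\subsection{The Admissible Levels for BMR}
Let $(X,Y)$ be uniform on $\{(-1,0),(0,1),(1,0)\}$, and consider linear regression. The residual vectors are the solutions of $2z_2-z_1-z_3=2$. It follows that $v(\alpha)=\frac13\min\{\alpha,2(1-\alpha)\}$ and $A(0)=\{2/3\}$.

The QR solution set is $\{0\}$ for $\alpha<2/3$. It is the triangle with vertices $0$, $1+X$, $1-X$ for $\alpha=2/3$, and the segment joining $1+X$ and $1-X$ for $\alpha>2/3$. Theorem~\ref{exact} gives
\[
\fS(\cE_0)=\{\tfrac13+tX:\ |t|\le\tfrac13\}.
\]
Thus no level makes the two solution sets, or their sets of slopes, equal. For $f^*=(1+X)/3$, the interval $[\bbp(Z_{f^*}<0),\bbp(Z_{f^*}\le0)]$ used by \citet{MU} is $[1/3,2/3]$. Only its right endpoint is admissible.

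\subsection{A Nonconvex Class}
Let $Y=0$ and $X=U$. Let the class consist of the translates of three functions with residuals
\[
Z_0=4\cdot\one_{\{U>1/2\}},\qquad Z_1=6\cdot\one_{\{U>1/4\}},\qquad Z_2=6\cdot\one_{\{U>3/4\}}.
\]
Then $\cD_0(Z_0)=1$ and $\cD_0(Z_1)=\cD_0(Z_2)=9/8$, so BMR with $x=0$ selects a translate of $Z_0$. However, $L_{Z_0}=\Lambda_2$ and $\min\{L_{Z_1},L_{Z_2}\}=\Lambda_{3/2}$. So QR selects a translate of $Z_0$ at no level in $(0,1)$.

\section{Conclusions}\label{sec:concl}
This paper extended the equivalence between biased mean and quantile regression to a classification of all finite, convex, law-invariant deviations on $\cL^p$, $p<\infty$. A deviation reduces to composite QR with $k$ levels exactly when it has a partial moment representation with $k$ thresholds (Theorems~\ref{repth} and~\ref{main}). With $d$ regressors, the worst case needs exactly $\min\{d,\kappa(\cD)\}$ levels.

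BMR and OLS lie at the two ends of this scale. BMR needs one level in every dimension, and it is the only regression with its statistic that is equivalent to QR (Corollary~\ref{unique}). OLS needs as many levels as there are regressors in the worst case, and it solves SE regression exactly under the sign condition of Corollary~\ref{ols}.

\end{document}
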